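# Strong convergence and order-optimal memory of CQ algorithms for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the CQ method is extended to variational inequalities governed by any continuous, strongly monotone operator on a real Hilbert space that is bounded on bounded sets. Neither a potential nor a Lipschitz constant is required. We first construct a parameter-free algorithm whose $n$th step solves a subproblem exactly on the current cut and two further half-spaces, and which stores $O(\log n)$ half-spaces. It converges strongly under a demiclosedness condition on the cuts. Then we apply it to the common solution problem of Qiu, Chen and Ceng. Finally, we determine the cost of CQ schemes for arbitrary cuts in infinite dimensions. The smallest normalized cut depth that can be guaranteed in $N$ steps with $m$ stored half-spaces has order $1/\min\{m,\log N\}$. For Lipschitz operators with condition number at most $\chi$, where $\chi\ge2$, the number of stored half-spaces needed for relative depth $\varepsilon\le1/4$ has order $\chi\log(1/\varepsilon)$.

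*Keywords:* CQ algorithm, hybrid method, strongly monotone operator, strong convergence, lower bound.

*2020 MSC:* 47H05, 47J20, 47J25, 65K15.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $\Omega\subset C$ are nonempty closed convex subsets of $H$. We write $P_C$ for the metric projection, $\operatorname{Fix}(T)$ for the fixed point set of $T$, and $\mathbb N=\{0,1,\dots\}$.

**Definition 1.1.** An operator $F:H\to H$ is *admissible* if it is continuous, bounded on bounded sets and, for some $\alpha>0$,
$$\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2,\qquad\forall x,y\in H.$$
It has *condition number at most* $\chi$ if it is also $\chi\alpha$-Lipschitz.

For admissible $F$, put $\ell_x(z)=\langle Fx,z-x\rangle$. Every nonempty closed convex set $D$ contains exactly one point $x$ with $\ell_x\ge0$ on $D$ (see [11, Chapter III]). We denote it by $\Pi(D)$. The problem is to find $p=\Pi(\Omega)$ when $\Omega$ is known only through *cuts*, that is, closed convex sets $C_n\supset\Omega$. We abbreviate $\ell_{x_n}$ to $\ell_n$, call $\operatorname{dist}(x_n,C_n)$ the *depth* of a cut, and set
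$$R=\|Fp\|/\alpha,\qquad M=\sup\{\|Fx-Fp\|:\|x-p\|\le R\}\ge\alpha R.$$

On the one hand, if $F$ is a gradient, one can use the method of Haugazeau [10] (see also [1, 4]):
$$x_0=\Pi(H),\qquad Q_n=\{\ell_n\ge0\},\qquad x_{n+1}=\Pi(C_n\cap Q_n).\tag{1.1}$$
For $Fz=z-x$ this is the usual CQ algorithm. Each step raises the potential by at least $\frac\alpha2\|x_{n+1}-x_n\|^2$, whence $\sum_n\|x_{n+1}-x_n\|^2\le R^2$. So one stored half-space and about $R^2/\varepsilon^2$ steps suffice to reach depth $\varepsilon$.

On the other hand, Qiu, Chen and Ceng [14] brought the operator $F=V-\mu f$ of Marino and Xu [13] into the CQ algorithm. Here $V$ is bounded and linear with $\langle Vx,x\rangle\ge\overline\gamma\|x\|^2$, the map $f$ is an $\eta$-contraction, and $0\le\mu\eta<\overline\gamma$. Their set $\Omega$ is described by a monotone variational inequality, finitely many maximal monotone operators and a mapping of the following kind.

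**Definition 1.2** ([15])**.** A mapping $T:C\to C$ is *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense*, where $0\le\kappa<1$, if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ such that
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|x-T^nx-(y-T^ny)\|^2+c_n$$
for all $x,y\in C$ and all $n$.

The limit in [14, Theorem 3.1] is $P_\Omega x_0$, which depends on neither $V$ nor $f$. It is identified with $p$ under extra hypotheses on the generated sequences, and these can therefore hold only if $P_\Omega x_0=p$ from the outset. To steer the limit, we let $F$ enter the projection step itself, as in (1.1). But there is now no potential to increase. This raises the question of what must be remembered about earlier cuts.

**Definition 1.3.** A *CQ scheme* starts at $x_0=\Pi(H)$. At step $n$ it receives a cut $C_n$, selects a closed convex set $Q_n\supset\bigcap_{k<n}C_k$, and puts $x_{n+1}=\Pi(C_n\cap Q_n)$. It has *memory $m$* if it also maintains intersections $D_n$ of at most $m$ closed half-spaces such that
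$$D_0=H,\qquad Q_n\supset D_n,\qquad D_{n+1}\supset D_n\cap C_n,$$
where $D_n$ is selected before $C_n$ arrives. All selections may depend in any way on $F$ and on the past.

This permits any rule for dropping constraints or for aggregating them in the sense of [12]. Method (1.1) has memory one.

In addition, several related approaches are known. Hybrid steepest descent [16] and its outer approximation variants [9] find $p$ for Lipschitz $F$ by explicit steps of vanishing length. Outer approximation with accumulating constraints is studied in [3]. The method of [5] uses three half-spaces, but its outer step is a metric projection and it finds the nearest solution. The closest substitutes for the bound on $\sum_n\|x_{n+1}-x_n\|^2$ that we know are the quasi-orthogonality estimates of Feischl [6] for linear problems and of Feischl and Niederkofler [7] for strongly monotone Lipschitz equations. There the discrete problems are nested, which corresponds to forgetting nothing.

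In this paper, we construct a CQ algorithm that works for every admissible operator (Theorem 3.1) and apply it to the problem of [14] (Theorem 3.2). We then prove lower bounds of matching order for all CQ schemes, when the cuts are arbitrary and $\dim H=\infty$ (Theorems 4.1 and 4.2). In that setting, reaching depth $\varepsilon M/\alpha$ takes $\Theta(1/\varepsilon)$ stored half-spaces and $\exp(\Theta(1/\varepsilon))$ steps as $\varepsilon\to0$.

## 2. Preliminaries

**Lemma 2.1** (Farkas)**.** *Let $g,g_1,\dots,g_k$ be continuous affine functions on $H$. If $\bigcap_j\{g_j\ge0\}$ is nonempty and $g\ge0$ on it, then $g\ge\sum_j\lambda_jg_j$ on $H$ for some $\lambda_j\ge0$.*

**Lemma 2.2** ([15])**.** *Let $T$ be continuous and as in Definition 1.2. Then $\operatorname{Fix}(T)$ is closed and convex, and*
$$(1-\kappa)\|T^nx-T^ny\|\le\kappa\|x-y\|+\sqrt{(1+(1-\kappa)\gamma_n)\|x-y\|^2+(1-\kappa)c_n}.$$
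*If $u_n\in C$, $u_n\rightharpoonup x$ and $\|u_n-T^su_n\|\to0$ for every $s\ge1$, then $Tx=x$.*

**Lemma 2.3** ([14, (3.4)])**.** *Let $\mathcal A:C\to H$ be monotone and $L_0$-Lipschitz, and let $z$ belong to the solution set $VI(C,\mathcal A)$ of its variational inequality. For $x\in C$ and $\lambda>0$, put $y=P_C(x-\lambda\mathcal Ax)$ and $v=P_C(x-\lambda\mathcal Ay)$. Then*
$$\|v-z\|^2\le\|x-z\|^2-(1-\lambda L_0)\big(\|x-y\|^2+\|y-v\|^2\big).$$

We next define the weights with which past half-spaces will be combined. Given integers $m\ge1$, $b\ge2$ and positive numbers $a_1,\dots,a_m$, put
$$t_j=b^{-j},\qquad \tau_j=\frac{1-t_j}{1+t_j},\qquad w_s=w_s^{(m)}=\sum_{j=1}^m\frac{2a_jt_j}{(1+t_j)^2}\,\tau_j^{\,s-1}\quad(s\ge1).\tag{2.1}$$
For $0<|\xi|<\pi$ and $0\le j\le m$, write
$$u=|\tan(\xi/2)|,\qquad\Phi_j=\frac{u^2}{u^2+t_j^2},\qquad\Psi_j=\frac{ut_j}{u^2+t_j^2}.$$
Thus $\Phi_j\ge\Phi_0=\sin^2(\xi/2)$. Summing geometric series gives, for $z=e^{\mathrm i\xi}$,
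$$\sum_sw_s(1-z^s)=\sum_{j=1}^m a_j\frac{1-z}{(1-z)+t_j(1+z)}.$$
Hence
$$\Phi:=\sum_sw_s(1-\cos s\xi)=\sum_{j=1}^ma_j\Phi_j,\qquad \Psi:=\Big|\sum_sw_s\sin s\xi\Big|=\sum_{j=1}^ma_j\Psi_j,$$
and $\Lambda:=\sum_ssw_s=\frac12\sum_ja_jb^j$. We use two choices of parameters.

**(U)** $b=2$ and $a_j=m+1-j$.

**(L)** Given $\chi>1$ and $\frac{\chi-1}{\chi+1}<\rho<1$, take $a_j=\rho^j$, and take $b$ from the next lemma. Put $\sigma=\sqrt{\chi^2-1}$ and $A=\rho/(1-\rho)$, so that $A>(\chi-1)/2$.

**Lemma 2.4.**

(i) *For* (U), *we have $\Psi\le16\sqrt\Phi$, $\Phi\ge m^2\Phi_0/2$ and $\Lambda\le2^{m+1}$.*

(ii) *For* (L), *there is an integer $b$, depending only on $\chi$ and $\rho$, such that for every $m$,*
$$\Phi-\sigma\Psi\ge A\left(\tfrac12\Phi_0-\rho^m\right),\qquad\Lambda\le(\rho b)^m.$$

*Proof.* (i) The last two bounds follow by summation. If $u<t_m$, put $v=u/t_m$. Then $\Psi\le v\sum_{d\ge0}(1+d)2^{-d}=4v$ and $\Phi\ge v^2/2$.

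Otherwise, let $k\ge1$ be the least index with $t_k\le u$. For $j\ge k$ we have $\Phi_j\ge1/2$ and $\Psi_j\le2^{k-j}$. For $1\le j=k-d<k$ we have $\Psi_j\le2^{1-d}$ and $a_j\le(1+d)a_k$. Therefore $\Phi\ge a_k^2/4$ and $\Psi\le2a_k+6a_k$.

(ii) Put $\vartheta=b^{-1/2}$ and $\epsilon_b=(1+2\sigma)\sum_{d\ge1}(\vartheta/\rho)^d$. Choose $b$ so large that
$$\vartheta<\rho,\qquad\rho b\ge2,\qquad\epsilon_b\le\frac A2,\qquad\epsilon_b+\frac{A\vartheta}\rho\le A-\frac{\chi-1}2.$$
The bound on $\Lambda$ follows from $\rho b\ge2$. Let $k\in\{0,\dots,m\}$ minimize $|\log(u/t_k)|$. Then
$$\Phi_j\le\Psi_j\le\vartheta^{k-j}\quad(j<k),\qquad1-\Phi_j\le\Psi_j\le\vartheta^{j-k}\quad(j>k).$$
Also $(\Phi_k-\frac12)^2+\Psi_k^2=\frac14$, so $\Phi_k-\sigma\Psi_k\ge-(\chi-1)/2$. Since $\sum_{k<j\le m}\rho^j=A(\rho^k-\rho^m)$, we obtain for $k\ge1$
$$\Phi-\sigma\Psi+A\rho^m\ge\rho^k\Big(A-\frac{\chi-1}2-\epsilon_b\Big)\ge A\rho^{k-1}\vartheta\ge A\vartheta^k\ge A\Phi_0.$$
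For $k=0$, the left side is at least $A-\epsilon_b\ge A\Phi_0/2$. □

The following estimate takes the place of the increasing potential. Testing a monotone operator against a convolution kernel in the frequency domain is an idea from the multiplier theory of Zames and Falb [17]. Without a potential, the odd part of the kernel contributes a term of unknown sign, and Lemma 2.4 is designed to control it.

**Lemma 2.5.** *Let $F$ be admissible, and let $x_0,\dots,x_N$ satisfy*
$$\ell_k(p)\ge0\quad(0\le k\le N),\qquad\sum_{k=0}^{n-1}w_{n-k}\ell_k(x_n)\ge0\quad(1\le n\le N).\tag{2.2}$$
*Put $S=\sum_{n<N}\|x_{n+1}-x_n\|^2$.*

(i) *For* (U) *and $N\ge2^m$, we have $\sqrt{S/N}\le56M/(\alpha m)$.*

(ii) *For* (L), *if $F$ has condition number at most $\chi$, then $S\le16\rho^mR^2(N+1+b^m/A)$.*

*Proof.* From $\ell_k(p)\ge0$ and strong monotonicity,
$$\alpha\|x_k-p\|^2\le\langle Fp,p-x_k\rangle.\tag{2.3}$$
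Hence $\|x_k-p\|\le R$, and the right side of (2.3) is at most $\alpha R^2$.

Set $x_k=p$ for all integers $k\notin[0,N]$, and define finitely supported sequences
$$y_k=x_k-p,\qquad h_k=(Fx_k-Fp)/\alpha,\qquad g_k=h_k-y_k.$$
Strong monotonicity gives
$$\|g_k-g_n\|^2\le\|h_k-h_n\|^2-\|y_k-y_n\|^2,\qquad k,n\in\mathbb Z.\tag{2.4}$$
Since $\sum_k(y_k-y_{k+s})=0$, we have
$$\alpha\sum_sw_s\sum_k\langle h_k,y_k-y_{k+s}\rangle=-\sum_sw_s\sum_k\ell_k(x_{k+s})\le\alpha R^2\Lambda.\tag{2.5}$$
Indeed, the indices $k\ge0$ contribute a nonpositive amount by (2.2). For each $s$, at most $s$ negative indices contribute, and each contributes at most $w_s\alpha R^2$.

Shifting indices, and using $\sum_k\langle y_k,y_{k-s}-y_{k+s}\rangle=0$, we get
$$\sum_k\langle h_k,y_k-y_{k+s}\rangle=\frac12\sum_k\langle h_k-h_{k+s},y_k-y_{k+s}\rangle+\frac12\sum_k\langle g_k,y_{k-s}-y_{k+s}\rangle.$$
Let $\widehat y(\xi)=\sum_ky_ke^{\mathrm ik\xi}$, with values in the complexification of $H$. All integrals below are over $(-\pi,\pi)$ with respect to $d\xi/2\pi$. By Parseval's identity,
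$$E(y):=\frac12\sum_sw_s\sum_k\|y_k-y_{k+s}\|^2=\int\Phi\|\widehat y\|^2,\qquad S\le4\int\Phi_0\|\widehat y\|^2.$$
Strong monotonicity, Parseval's identity and (2.5) now yield
$$E(y)\le\int\Psi\|\widehat g\|\|\widehat y\|+R^2\Lambda.\tag{2.6}$$

(i) By (2.4), $\|g_k\|\le M/\alpha$. By Lemma 2.4(i), the integral in (2.6) is at most $\frac12E(y)+128\sum_k\|g_k\|^2$. Since $N\ge2$, $\Lambda\le2N$ and $R\le M/\alpha$,
$$E(y)\le256(N+1)M^2/\alpha^2+2R^2\Lambda\le388NM^2/\alpha^2.$$
Thus $S\le8E(y)/m^2\le56^2NM^2/(\alpha m)^2$.

(ii) Put $v_k=g_k/\sigma$. By (2.4), $\|v_k-v_n\|\le\|y_k-y_n\|$. Hence $\|v_k\|\le R$ and $E(v)\le E(y)$. From (2.6) and Lemma 2.4(ii),
$$R^2\Lambda\ge\frac12\int(\Phi-\sigma\Psi)\big(\|\widehat y\|^2+\|\widehat v\|^2\big)\ge\frac A2\Big(\frac S8-2\rho^m(N+1)R^2\Big).$$
Together with $\Lambda\le(\rho b)^m$, this gives the assertion. □

## 3. Iterative algorithm and strong convergence theorems

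The algorithm runs in stages, and stage $m$ consists of $b^m$ steps. Put $N_1=0$ and $N_{m+1}=N_m+b^m$.

**Theorem 3.1.** *Let $F$ be admissible. Use the weights* (U) *or, if $F$ has condition number at most $\chi$, the weights* (L). *Let $C_n\supset\Omega$ be arbitrary cuts, which may depend on $x_0,\dots,x_n$. Starting from $x_0=\Pi(C)$, define for $N_m\le n<N_{m+1}$*
$$\begin{cases}Q_n=\Big\{z\in C:\ \displaystyle\sum_{k=N_m}^nw^{(m)}_{n+1-k}\,\ell_k(z)\ge0,\quad\sum_{k=0}^n\ell_k(z)\ge0\Big\},\\[2mm] x_{n+1}=\Pi(C_n\cap Q_n).\end{cases}\tag{3.1}$$
*Then the following statements hold.*

(1) *The sequence is well defined and $\|x_n-p\|\le R$. At step $n$, at most $1+\log_2(n+2)$ affine functions need to be stored.*

(2) *The root mean square of $\|x_{n+1}-x_n\|$ over stage $m$, and hence that of $\operatorname{dist}(x_n,C_n)$, is at most*
$$\frac{56M}{\alpha m}\quad\text{for (U)},\qquad6\rho^{(m-1)/2}R\quad\text{for (L)}.$$

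(3) *The sequence $\{x_n\}$ converges strongly to $p$, provided that the cuts have the following property:*

**(D)** *if a subsequence satisfies $x_{n_i}\rightharpoonup x$ and $\|x_{n_i+s+1}-x_{n_i+s}\|\to0$ for every fixed $s\in\mathbb N$, then $x\in\Omega$.*

*Proof.* The proof has four steps.

**Step 1.** The sequence is well defined, and (1) holds.

We have $\ell_0\ge0$ on $\Omega$. If $\ell_0,\dots,\ell_n\ge0$ on $\Omega$, then $\Omega\subset C_n\cap Q_n$. So $x_{n+1}$ exists and $\ell_{n+1}\ge0$ on $\Omega$. By induction, $\ell_n(p)\ge0$ for all $n$. Thus (2.3) holds and $\|x_n-p\|\le R$.

By (2.1), the first sum in (3.1) is a positive combination of the $m$ functions
$$\varphi_{j,n}=\sum_{k=N_m}^n\tau_j^{\,n-k}\ell_k,\qquad1\le j\le m.$$
Within a stage these satisfy
$$\varphi_{j,n+1}=\tau_j\varphi_{j,n}+\ell_{n+1}.\tag{3.2}$$
The second sum in (3.1) needs one more function. Finally, $n\ge N_m\ge2^m-2$.

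**Step 2.** Statement (2) holds, and $d_n=\|x_{n+1}-x_n\|$ tends to zero in Cesàro mean.

Apply Lemma 2.5 to $x_{N_m},\dots,x_{N_{m+1}}$, with $N=b^m$. For (U) this is (2). For (L) it gives
$$S/N\le16\rho^mR^2(2+1/A)\le32\rho^{m-1}R^2.$$
Hence the stage means of $d_n$ tend to zero. If $N_m<N\le N_{m+1}$, then $N_{m+1}=b(N_m+1)\le bN$. It follows that $N^{-1}\sum_{n<N}d_n\to0$.

**Step 3.** Under (D), the means $\overline x_n=(n+1)^{-1}\sum_{k\le n}x_k$ converge strongly to $p$.

Put $\widetilde d_n=\sum_{s\ge0}2^{-s}d_{n+s}$. As $\{d_n\}$ is bounded, $\widetilde d_n$ also tends to zero in Cesàro mean. Fix $\varepsilon>0$. We claim that there is $\delta>0$ such that, for all large $n$, $\widetilde d_n<\delta$ implies $\|x_n-p\|<\varepsilon$.

Otherwise, some subsequence satisfies $\widetilde d_{n_i}\to0$, $\|x_{n_i}-p\|\ge\varepsilon$ and $x_{n_i}\rightharpoonup x$. By (D), $x\in\Omega$. Then (2.3) gives $\alpha\varepsilon^2\le\langle Fp,p-x\rangle\le0$, a contradiction.

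Therefore $\|x_n-p\|\le\varepsilon+R\widetilde d_n/\delta$ for large $n$. Averaging, and then letting $\varepsilon\to0$, gives $\overline x_n\to p$.

**Step 4.** Under (D), $x_n\to p$.

For $k\le n$, strong monotonicity gives
$$\alpha\|x_{n+1}-x_k\|^2\le\langle Fx_{n+1},x_{n+1}-x_k\rangle-\ell_k(x_{n+1}).$$
Average over $k$. Using the second constraint in $Q_n$, and then $\ell_{n+1}(p)\ge0$, we obtain
$$\alpha\|x_{n+1}-\overline x_n\|^2\le\langle Fx_{n+1},x_{n+1}-\overline x_n\rangle\le\langle Fx_{n+1},p-\overline x_n\rangle.$$
The last term tends to zero because $\{Fx_n\}$ is bounded. Hence $x_n\to p$. □

For the problem of [14], property (D) follows from assumptions on the data alone.

**Theorem 3.2.** *Let $F$ be admissible, let $\mathcal A:C\to H$ be monotone and $L_0$-Lipschitz, and let $T:C\to C$ be uniformly continuous and as in Definition 1.2. Let $A_1,\dots,A_k,B_1,\dots,B_l$ be maximal monotone operators in $H$ with domains in $C$. Suppose that*
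$$\Omega=\bigcap_{j=1}^kA_j^{-1}0\ \cap\ \bigcap_{j=1}^lB_j^{-1}0\ \cap\ VI(C,\mathcal A)\cap\operatorname{Fix}(T)$$
*is nonempty and lies in the ball $\{\|z\|\le R_0\}$. Write $J_r^B=(I+rB)^{-1}$. Let $0<\lambda<1/L_0$, $\kappa<\beta<1$ and $\inf_nr_n>0$, and let $\pi_0,\dots,\pi_l>0$ have sum one. In* (3.1), *use the cuts*
$$\begin{cases}y_n=P_C(x_n-\lambda\mathcal Ax_n),\qquad v_n=P_C(x_n-\lambda\mathcal Ay_n),\\ u_n=J_{r_n}^{A_k}\cdots J_{r_n}^{A_1}\big(\pi_0v_n+\sum_{j=1}^l\pi_jJ_{r_n}^{B_j}v_n\big),\\ z_n=\beta u_n+(1-\beta)T^nu_n,\\ C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\end{cases}\tag{3.3}$$
*where $\theta_n=\gamma_n(\|x_n\|+R_0)^2+c_n$. Then $x_n\to\Pi(\Omega)$ strongly. In particular, for $F=V-\mu f$ as in Section 1, with $V$ not necessarily self-adjoint, the limit is the unique $p\in\Omega$ such that*
$$\langle(V-\mu f)p,z-p\rangle\ge0,\qquad\forall z\in\Omega.$$

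*Proof.* We use standard properties of monotone operators from [2]. By these and Lemma 2.2, $\Omega$ is closed and convex. Each $C_n$ is defined in $C$ by an affine inequality.

**Step 1.** $\Omega\subset C_n$.

Let $u_n^0=\pi_0v_n+\sum_j\pi_jJ_{r_n}^{B_j}v_n$ and $u_n^j=J_{r_n}^{A_j}u_n^{j-1}$, so that $u_n^k=u_n\in C$. Fix $z\in\Omega$. Each resolvent $J$ satisfies $\|Jv-z\|^2\le\|v-z\|^2-\|v-Jv\|^2$. Definition 1.2 gives
$$\|z_n-z\|^2\le(1+\gamma_n)\|u_n-z\|^2+c_n-(1-\beta)(\beta-\kappa)\|u_n-T^nu_n\|^2.$$
Combining these inequalities with Lemma 2.3 and the convexity of $\|\cdot\|^2$, we get
$$\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n-\Delta_n,\tag{3.4}$$
where
$$\begin{aligned}\Delta_n={}&(1-\lambda L_0)\big(\|x_n-y_n\|^2+\|y_n-v_n\|^2\big)+\sum_{j=1}^l\pi_j\|v_n-J_{r_n}^{B_j}v_n\|^2\\&+\sum_{j=1}^k\|u_n^j-u_n^{j-1}\|^2+(1-\beta)(\beta-\kappa)\|u_n-T^nu_n\|^2.\end{aligned}$$
So $z\in C_n$. By Theorem 3.1(1), $\{x_n\}$ is bounded. Hence $\theta_n\to0$ and $\{z_n\}$ is bounded.

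**Step 2.** Property (D) holds.

Take a subsequence as in (D). Since $x_{n+1}\in C_n$,
$$\|z_n-x_n\|\le2\|x_{n+1}-x_n\|+\sqrt{\theta_n}.$$
By (3.4), $\Delta_{n_i}\to0$ and $\Delta_{n_i+1}\to0$. From now on, limits are taken along $n=n_i$. The points $y_n$, $v_n$, $J_{r_n}^{B_j}v_n$ and $u_n^j$ all converge weakly to $x$, and $\|u_{n+1}-u_n\|\to0$.

The vectors $(u_n^{j-1}-u_n^j)/r_n\in A_ju_n^j$ tend strongly to zero. The graph of $A_j$ is sequentially weak-strong closed, so $0\in A_jx$. In the same way, $0\in B_jx$.

For $z\in C$, monotonicity and the definition of $y_n$ give
$$\langle\mathcal Az,z-y_n\rangle\ge\big\langle\mathcal Ay_n-\mathcal Ax_n+(x_n-y_n)/\lambda,\ z-y_n\big\rangle\to0.$$
Thus $\langle\mathcal Az,z-x\rangle\ge0$ for all $z\in C$, and Minty's lemma gives $x\in VI(C,\mathcal A)$.

Finally, by Lemma 2.2 and uniform continuity,
$$\begin{aligned}\|u_n-Tu_n\|\le{}&\|u_n-u_{n+1}\|+\|u_{n+1}-T^{n+1}u_{n+1}\|\\&+\|T^{n+1}u_{n+1}-T^{n+1}u_n\|+\|T(T^nu_n)-Tu_n\|\to0.\end{aligned}$$
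Uniform continuity then gives $\|u_n-T^su_n\|\to0$ for every $s$, and Lemma 2.2 gives $Tx=x$. Hence $x\in\Omega$, and Theorem 3.1(3) applies.

The operator $V-\mu f$ is Lipschitz and $(\overline\gamma-\mu\eta)$-strongly monotone, so it is admissible. □

## 4. Lower bounds for memory and rate

In this section $C=H$ and $\dim H=\infty$. Without a potential, the relation $\ell_x(y)\ge0$ can have cycles, a phenomenon familiar from the theory of revealed preference [8]. We place $m$ rotations on the levels of a tree. As in pebbling arguments, each level will cost the scheme one half-space.

**Theorem 4.1.** *Let $\chi>1$ and $m\ge1$, and put*
$$d=\Big(1+\frac{136}{\chi-1}\Big)^{-m/2}.$$
*There are a linear admissible operator $F$ and a singleton $\Omega$, with $\alpha=1$, $\|F\|=\chi$, $R=2$ and $M=2\chi$, for which the following statements hold.*

(1) *For every CQ scheme with memory $m$, there are cuts such that $\operatorname{dist}(x_n,C_n)\ge d$ and $\|x_{n+1}-p\|=\sqrt2$ for all $n$.*

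(2) *For every CQ scheme, whatever its memory, there are cuts such that $\operatorname{dist}(x_n,C_n)\ge d$ for all $n<2^m$.*

*Each of these cuts is the intersection of two half-spaces.*

*Proof.* The proof has five steps.

**Step 1.** We construct the operator and a family of points.

Write $H=W\oplus\mathbb R$, where $W$ is an infinite-dimensional complex Hilbert space regarded as a real one. Put $\sigma=\sqrt{\chi^2-1}$ and
$$F(v,t)=((1+\mathrm i\sigma)v,\ t),\qquad p=(0,2),\qquad\Omega=\{p\}.$$
These have the stated constants, and $x_0=0$. Define $q$, $\delta$ and $\psi\in(0,\pi/4)$ by
$$q=\sqrt{\frac{\chi-1}{\chi+1}},\qquad\delta=\frac{\chi-1}{136},\qquad\sin\psi=\frac q{34}.$$
Then $q<1$, $\sigma\ge2q$ and $\sigma q=\chi-1$. For $1\le j\le m$, define $s_j>0$ by $s_j^2=\delta^{-1}(1+1/\delta)^{j-1}d^2$. Thus
$$d^2+\sum_{k<j}s_k^2=\delta s_j^2,\qquad d^2+\sum_{k\le m}s_k^2=1.$$

Choose a complex orthonormal family in $W$ indexed by all finite words with letters in $\mathbb N$, including the empty word. For $\nu=(\nu_m,\dots,\nu_0)$, set
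$$v_\nu=d\,e_\nu+\sum_{j=1}^ms_j\exp(\mathrm i\nu_j\psi)\,e_{(\nu_m,\dots,\nu_{j+1})},\qquad y_\nu=(v_\nu,1).$$
Then $\|v_\nu\|=1$, $\ell_{y_\nu}(p)=0$ and $\|y_\nu-p\|=\sqrt2$.

Put $K(\nu,\nu')=\ell_{y_\nu}(y_{\nu'})$ and $h(X+\mathrm iY)=\sigma Y-X-\delta$. Let $j$ be the highest position at which two words $\nu\ne\nu'$ differ. The components of $v_\nu$ and $v_{\nu'}$ above level $j$ coincide, and those below level $j$ are orthogonal. Hence
$$K(\nu,\nu')=\begin{cases}s_j^2\,h\big(1-e^{-\mathrm i(\nu'_j-\nu_j)\psi}\big),&j\ge1,\\-d^2,&j=0.\end{cases}\tag{4.1}$$
We have $h(1-e^{-\mathrm i\xi})\ge-(\chi+1+\delta)$ for all real $\xi$. Since $\delta\le\chi-1$, we also have $\chi\delta/(1+\delta)\le\chi-1$. Therefore, if $j\ge1$ and $\nu,\nu'$ agree at all positions $\ge j$, then
$$K(\nu,\nu')\ge-\frac{\delta}{1+\delta}(\chi+1+\delta)s_j^2\ge-2\sigma q\,s_j^2.\tag{4.2}$$

**Step 2.** We find an invariant planar set.

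Consider the convex set
$$Z=\{X+\mathrm iY:\ 0\le X\le qY,\quad q/34\le Y\le q/2\}.$$
On $Z$ we have $X\le\sigma Y/2$ and $\delta\le\sigma Y/4$, so
$$h(X+\mathrm iY)\ge\sigma Y/4>0.\tag{4.3}$$
We claim that, for $\zeta=X+\mathrm iY\in Z$ and $0\le\omega\le1$,
$$\omega Y\le8q(1-\omega)\quad\Longrightarrow\quad1-e^{-\mathrm i\psi}+\omega e^{-\mathrm i\psi}\zeta\in Z.\tag{4.4}$$
The hypothesis gives $\omega Y\le8qY/(8q+Y)\le8q/17$. The new point has coordinates
$$X'=1-\cos\psi+\omega(X\cos\psi+Y\sin\psi),\qquad Y'=\sin\psi+\omega(Y\cos\psi-X\sin\psi).$$
Since $0\le X\le Y$, we get $X'\ge0$ and $q/34\le Y'\le q/34+8q/17=q/2$. Moreover,
$$qY'-X'\ge\sin\psi\,\big(q-\tan(\psi/2)-2\omega Y\big)\ge\sin\psi\,\Big(q-\frac q{34}-\frac{16q}{17}\Big)>0.$$
This proves (4.4). Taking $\omega=0$ shows that $1-e^{-\mathrm i\psi}\in Z$.

**Step 3.** We solve an auxiliary game.

For $0\le j\le m$, the game $\Gamma_j$ is played on the words $(\nu_j,\dots,\nu_0)$. The function $K$ is defined on these words because (4.1) is unaffected by common leading letters. Player II holds a list of $j$ real functions on the words, all nonnegative at the start. Each round has two moves.

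- Player I names a new word $\nu$ at which all listed functions are nonnegative.
- Player II writes a new list of $j$ functions. On the words not yet named, each must majorize a linear combination, with nonnegative coefficients, of the previous list and $K(\nu,\cdot)$.

We prove by induction on $j$ that Player I can play forever. This is clear for $j=0$, so let $j\ge1$.

Player I may pretend that the initial functions are zero and that each new function equals the combination in question. Indeed, the true functions majorize the pretended ones on all unnamed words. After rescaling, every listed function is then either the empty combination or a formal convex combination
$$\varphi=\sum_\nu\lambda_\nu K(\nu,\cdot)$$
over named words. For $k\in\mathbb N$, put
$$\zeta_k(\varphi)=\sum_\nu\lambda_\nu\big(1-e^{-\mathrm i(k-\nu_j)\psi}\big),\qquad\mathcal B_k=\{\nu:\nu_j=k\}.$$

Player I proceeds in phases $k=0,1,\dots$, and names only words of $\mathcal B_k$ in phase $k$. He ensures that, at the start of phase $k$, every nonempty combination on the list satisfies $\zeta_k(\varphi)\in Z$. This is vacuous for $k=0$. Suppose that it holds for $k$. Only words with $\nu_j<k$ have been named. So, by (4.1) and (4.3), each such $\varphi$ equals the positive constant $s_j^2h(\zeta_k(\varphi))$ on $\mathcal B_k$.

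The phase continues as long as at least one listed function is nonnegative on all of $\mathcal B_k$. Delete one such function from each successive list, and restrict the other $j-1$ to $\mathcal B_k$. The shortened lists obey the rules of $\Gamma_{j-1}$, because omitting a nonnegative term only decreases a combination. Player I follows his strategy for $\Gamma_{j-1}$, and his moves are legal in $\Gamma_j$. The phase contains at least one round. If it never ends, we are done.

If it ends, every listed function $\varphi$ is negative somewhere on $\mathcal B_k$. Write
$$\varphi=\omega\varphi'+(1-\omega)\varphi'',\qquad0\le\omega\le1.$$
Here $\varphi'$ is a convex combination of the nonempty combinations listed at the start of the phase, and $\varphi''$ is a convex combination of functions $K(\nu,\cdot)$ with $\nu\in\mathcal B_k$. By convexity, $\zeta:=\zeta_k(\varphi')=X+\mathrm iY$ lies in $Z$. (If $\omega=0$, take any $\zeta\in Z$.) By (4.2) and (4.3),
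$$\varphi\ge s_j^2\big(\omega\sigma Y/4-2(1-\omega)\sigma q\big)\quad\text{on }\mathcal B_k.$$
The right side must be negative, so (4.4) applies. Since $\zeta_k(\varphi'')=0$, it gives
$$\zeta_{k+1}(\varphi)=1-e^{-\mathrm i\psi}+\omega e^{-\mathrm i\psi}\zeta\in Z.$$
Thus phase $k+1$ can begin, and the induction is complete.

**Step 4.** We prove (1).

Describe $D_n$ by $m$ affine inequalities $\varphi\ge0$, padding with zero functions if necessary. Regard the functions $\nu\mapsto\varphi(y_\nu)$ as the list of Player II in $\Gamma_m$. Let $\nu(n+1)$ be the reply of Player I, so that $y_{\nu(n+1)}\in D_n$. Define
$$g_0(v,t)=t-1,\qquad g_n(v,t)=-\langle v,e_{\nu(n)}\rangle\quad(n\ge1),$$
$$C_n=\{\ell_{y_{\nu(n+1)}}\ge0\}\cap\{g_n\ge0\}.\tag{4.5}$$
Each $C_n$ contains $p$, and hence so does each $D_n$. The function $g_n$ vanishes at $y_\nu$ whenever $\nu\notin\{\nu(1),\dots,\nu(n)\}$. Hence $y_{\nu(n+1)}\in C_n\cap Q_n$. Since $\ell_{y_{\nu(n+1)}}\ge0$ on this set,
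$$x_{n+1}=y_{\nu(n+1)}.$$
By Lemma 2.1, the inclusion $D_{n+1}\supset D_n\cap C_n$ makes the next list a legal move of Player II, because $g_n$ vanishes at the points of all unnamed words. By Step 3, the construction continues forever.

The gradient of $g_n$ has norm one. Also $g_0(x_0)=-1$, and $g_n(x_n)=-d$ for $n\ge1$. Therefore $\operatorname{dist}(x_n,C_n)\ge d$.

**Step 5.** We prove (2).

Let $\nu(1),\dots,\nu(2^m)$ be the words with $\nu_0=0$ and all other letters in $\{0,1\}$, in lexicographic order. Use the cuts (4.5) for $n<2^m$. Since $1-e^{-\mathrm i\psi}\in Z$, relations (4.1) and (4.3) give $K(\nu(k),\nu(n))>0$ for $k<n$. Thus
$$y_{\nu(n+1)}\in C_0\cap\dots\cap C_n\subset C_n\cap Q_n.$$
As in Step 4, $x_{n+1}=y_{\nu(n+1)}$ and $\operatorname{dist}(x_n,C_n)\ge d$. □

We now combine the upper and lower bounds. Define
$$\mathcal E(m,N)=\inf\,\sup\ \frac\alpha M\min_{n<N}\operatorname{dist}(x_n,C_n),\qquad\mathcal E_\chi(m)=\inf\,\sup\ \frac1R\inf_n\operatorname{dist}(x_n,C_n).$$
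The outer infima run over all CQ schemes with memory $m$. The suprema run over all admissible $F$, all $\Omega$ with $R>0$, and all sequences of cuts. For $\mathcal E_\chi(m)$, the condition number of $F$ is at most $\chi$.

**Theorem 4.2.** *Let $\dim H=\infty$, $m\ge1$, $N\ge2$ and $\chi>1$, and put $k=\min\{m,\lfloor\log_2N\rfloor\}$. Then*
$$\frac1{1000\,k}\le\mathcal E(m,N)\le\frac{56}k,\tag{4.6}$$
$$\frac12\Big(1+\frac{136}{\chi-1}\Big)^{-m/2}\le\mathcal E_\chi(m)\le4\Big(1+\frac2{\chi-1}\Big)^{-m/2}.\tag{4.7}$$
*The upper bounds need only one linear inequality in each $Q_n$. In particular, for $\chi\ge2$ and $0<\varepsilon\le1/4$, the least $m$ with $\mathcal E_\chi(m)\le\varepsilon$ lies between two positive absolute multiples of $\chi\log(1/\varepsilon)$.*

*Proof.* **Step 1.** We prove the upper bounds.

Run a single stage of order $m$ indefinitely, with
$$Q_n=\Big\{z:\sum_{s=0}^nw^{(m)}_{n+1-s}\ell_s(z)\ge0\Big\},\qquad\varphi_{j,n}=\sum_{s=0}^n\tau_j^{\,n-s}\ell_s,\qquad D_n=\bigcap_{j=1}^m\{\varphi_{j,n}\ge0\}.$$
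Then $Q_n\supset D_n$, and $D_0=H$ because $Fx_0=0$. As $\ell_{n+1}\ge0$ on $C_n\cap Q_n$, the recursion (3.2) gives $D_{n+1}\supset D_n\cap C_n$. So this is a CQ scheme with memory $m$, and its iterates satisfy (2.2).

Lemma 2.5(i), applied to the scheme of order $k$, gives the upper bound in (4.6). Letting $N\to\infty$ in Lemma 2.5(ii) gives $\mathcal E_\chi(m)\le4\rho^{m/2}$. Letting $\rho$ decrease to $(\chi-1)/(\chi+1)$ gives the upper bound in (4.7).

**Step 2.** We prove the lower bounds.

The lower bound in (4.7) is Theorem 4.1(1). Next, apply Theorem 4.1 with an integer $j\ge1$ in place of $m$, and with $\chi=1+136j$. Then
$$d=(1+1/j)^{-j/2}>0.6,\qquad M\le274j,$$
so $\alpha d/M\ge1/(500j)$. If $k=m$, use part (1) with $j=k$. Otherwise $N<2^{k+1}$, and we use part (2) with $j=k+1\le2k$. This proves (4.6).

Finally, by (4.7), the inequality $\mathcal E_\chi(m)\le\varepsilon$ requires $m\ge\frac{\chi-1}{68}\log\frac1{2\varepsilon}$. It holds as soon as $m\ge\chi\log\frac4\varepsilon$, because $\log\frac{\chi+1}{\chi-1}\ge\frac2\chi$. □

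**Remark 4.3.**

(1) Theorem 3.2 reaches the solution sought in [14, Theorem 3.1(2)] without hypotheses on the generated sequences. In exchange, the last projection of each step is replaced by an exactly solved variational inequality on $C$ with three linear constraints. We also assume $\inf_nr_n>0$, which is not stated in [14].

(2) By Theorem 4.1(1), no fixed memory guarantees convergence, even for linear operators with condition number arbitrarily close to one. Property (D) holds vacuously in that example, since the steps stay bounded away from zero. In particular, (1.1) does not extend unchanged beyond gradients.

(3) By (4.6), algorithm (3.1) with the weights (U) has the best possible worst-case order $1/\log n$ for the smallest cut depth. No CQ scheme attains this order while storing $o(\log n)$ half-spaces.

(4) The lower bounds concern CQ schemes and arbitrary cuts. They do not apply to explicit methods such as [9, 16], and we do not claim them for the particular cuts (3.3). We have not closed the gap between the constants $2$ and $136$ in (4.7).
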